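# Optimal Block Sizes for Network Coding with Hard Deadlines Need Not Be Monotone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block size adaptation for network-coded broadcast to $N$ receivers over i.i.d. channels with erasure probability $\epsilon$, under a hard deadline and with an unlimited packet backlog. The main structural theorem of Yang, Sagduyu, Li and Zhang (2012) states that the optimal block size never increases as the deadline approaches. We show that this theorem is false as stated, so it has no proof at full strength. For $N=z^{41}$, $\epsilon=z^{-10}$ and every sufficiently large integer $z$, no optimal policy is monotone. For other parameters, the violation can be made arbitrarily large. Our examples need very many receivers, and they do not decide monotonicity for small $N\ge2$. We also give short proofs, for all $N$ and $0<\epsilon<1$, of three results that remain true: the optimal block size is at most the greedy one, an optimal policy for $T$ slots can be found with $O(T^2)$ evaluations of the Bellman objective, and plain retransmission is optimal above an erasure threshold.

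## I. Introduction

Real-time broadcast must deliver packets to many receivers before they expire. Network coding (NC) helps because one coded packet can repair different losses at different receivers. However, a block that is still incomplete at the deadline earns nothing, so its size should depend on the time that is left.

The completion time of a coded block has been analyzed in [2], [3]. Immediately decodable codes for deadline-constrained broadcast have been studied in [4]. The closest work is [1], which formulates block size adaptation as a Markov decision process. Its Theorem 1 asserts that the optimal block size is nondecreasing in the remaining time, and its Theorem 2 bounds this size by the greedy one. These two statements give the lower and upper search limits of its monotonicity-based backward induction algorithm (MBIA). We refer to the arXiv text of [1] and number its theorems in order of appearance.

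Natural monotonicity properties have failed in other sequential problems, including the fighter problem [5], the bomber problem [6] and energy harvesting transmission [7]. We know of no earlier counterexample for the model of [1]. Our contributions are as follows.

- We disprove Theorem 1 of [1] within its own model, using very large $N$ and very small $\epsilon$. For these parameters the MBIA does not return an optimal policy.
- We derive the unimodality of the immediate reward, the monotonicity of the greedy block size and the retransmission threshold from one formula. This replaces the induction and the separate threshold analysis in [1].
- We give a short proof of the greedy upper bound. Removing the lower search limit from the MBIA then yields a correct algorithm with the same bound on the number of evaluations.

Section II gives the model. Section III presents the results, and Section IV concludes. The Appendix contains the complete proofs, which use no result of [1].

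## II. Block Coding under a Hard Deadline

### A. System Model

A transmitter sends one coded packet per slot to $N\ge1$ receivers. Erasures are independent across slots and receivers and have probability $\epsilon\in(0,1)$. A block of size $K$ is complete once every receiver has obtained $K$ of its coded packets. The transmitter learns this immediately and starts a new block. As in [1, Sec. III], the backlog never limits the block size.

Let $X_K\ge K$ be the completion time of a block of size $K$. Then

$$
P(K,t):=\Pr(X_K\le t)=\Pr\big(\mathrm{Bin}(t,1-\epsilon)\ge K\big)^N. \tag{1}
$$

### B. Problem Formulation

The state is the number $t$ of remaining slots, and the action is a block size $K\in\{1,\dots,t\}$. The expected immediate reward is $R_t(K)=KP(K,t)$. With $V_s=0$ for $s\le0$, the Bellman equation of [1] reads

$$
Q_t(K)=R_t(K)+E[V_{t-X_K}],\qquad V_t=\max_{1\le K\le t}Q_t(K). \tag{2}
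$$

Induction on $t$ shows that $V_t$ is nondecreasing and that $0<V_t\le t$ for $t\ge1$.

**Definition 1.** An *optimal block size* $K_t^*$ is any maximizer of $Q_t$. The *greedy block size* $\hat K_t$ is the smallest maximizer of $R_t$.

**Definition 2.** The *margin* of action $K$ at state $t$ is $j=t-K$. Its *loss* is $\ell_t(j)=t-Q_t(t-j)$. The *overhead* of the block is $Y_K=X_K-K$, and $\pi_i(K)=\Pr(Y_K\ge i)$.

Optimal margins minimize the loss. By (2),

$$
\ell_t(j)=j-E[V_{j-Y_K}]+K\pi_{j+1}(K),\qquad K=t-j. \tag{3}
$$

Thus the loss of margin $j$ depends on the value function only through $V_1,\dots,V_j$, however large $t$ is.

## III. Structure of the Optimal Block Size

### A. Monotonicity of the Greedy and Optimal Policies

**Proposition 1.** *For $1\le K<t$, the ratio $r_t(K)=R_t(K+1)/R_t(K)$ is strictly decreasing in each of $K$, $\epsilon$ and $N$, and strictly increasing in $t$. Consequently $R_t$ is unimodal and $\hat K_t\le\hat K_{t+1}$.*

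*Proof outline:* The ratio is an increasing function of a sum whose terms are all monotone in the required directions. See Appendix A. □

The optimal block size does not inherit this monotonicity.

**Theorem 1.** *The following statements hold for every choice of optimal block sizes $K_1^*,K_2^*,\dots$*

1. *Let $N=z^{41}$ and $\epsilon=z^{-10}$, where $z$ is a sufficiently large integer. Then $K_{t+1}^*<K_t^*$ for some $t<15z^8$.*
2. *For every $d\ge1$, there are $N$ and $\epsilon$ such that $K_{t+1}^*\le K_t^*-d$ for some $t$.*

*Proof outline:* If $K_t^*$ is nondecreasing, the margin $t-K_t^*$ starts at $0$ and rises by at most one per step. It therefore cannot skip a value on its way up. For part 1, we show that margin $29$ is skipped.

- For $t\le12z^8$, some margin of at most $24$ is better than $29$.
- For $12z^8\le t\le15z^8$, margin $30$ is better than $29$.
- At $t=15z^8$, every optimal margin is at least $30$.

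Part 2 skips $d$ consecutive margins in the same way. See Appendix B. □

**Remarks:**

1) In part 1, a block of size close to $12z^8$ has overhead $20$ with high probability, while a block of bounded size has overhead $4$. Raising the margin from $29$ to $30$ moves one packet from the long first block to the short block after it. To leading order, this saves the first block at least $1575z^{-9}$ and costs the second only $882z^{-9}$. The concentration of discrete maxima on one or two values is a classical phenomenon [8]. We prove the estimates we need directly.

2) The proof in [1] asserts that the future rewards of two block sizes $L<K$ differ by an amount tending to zero. It then infers that this difference shrinks from $t$ to $t+1$. Both steps fail already for $N=1$. There $V_s=(1-\epsilon)s$ for $s\ge0$, and the difference is
$$(1-\epsilon)E[\min(X_K,t)-\min(X_L,t)],$$
which increases to $K-L$.

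3) Theorem 1 does not conflict with the experiments in [1], which use few receivers.

### B. Computing the Optimal Policy

The MBIA searches only from its previous block size upward, so its output is nondecreasing. By Theorem 1, it cannot be optimal at every state for all parameters. Its upper search limit is nevertheless valid.

**Theorem 2.** *For all $N$, $\epsilon$ and $t$, every optimal block size satisfies $K_t^*\le\hat K_t$.*

*Proof outline:* A block larger than $\hat K_t$ has no greater immediate reward and leaves less time. The idea of comparing sample paths is from [1]. Since $V$ is monotone, no auxiliary policy is needed. See Appendix C. □

**Algorithm 1: Backward induction with the greedy bound**

1. Set $V_0=0$ and $\hat K=1$. Perform steps 2 and 3 for $t=1,\dots,T$.
2. While $\hat K<t$ and $R_t(\hat K+1)>R_t(\hat K)$, increase $\hat K$ by one.
3. Set $V_t=\max_{1\le K\le\hat K}Q_t(K)$, and record a maximizer as $K_t^*$.

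**Theorem 3.** *Algorithm 1 finds an optimal policy with at most $T(T+1)/2$ evaluations of $Q_t(K)$ and $O(T)$ comparisons of immediate rewards.*

*Proof:* By Proposition 1, step 2 ends with $\hat K=\hat K_t$, and it makes fewer than $T$ increments in total. By Theorem 2, step 3 solves (2). It tries at most $t$ actions at state $t$. □

**Remark:** As in [1], each candidate action counts as one step. Given the table (1), an evaluation takes $O(T)$ arithmetic operations. The quadratic count holds even for unrestricted backward induction, so it never depended on monotonicity.

**Theorem 4.** *For $t\ge2$, the equation $R_t(1)=R_t(2)$ has a unique solution $\epsilon^*(t,N)\in(0,1)$. This solution increases with $t$ and decreases with $N$. If $\epsilon\ge\epsilon^*(t,N)$, then $K_s^*=1$ for all $1\le s\le t$.*

*Proof outline:* Apply Proposition 1 with $K=1$, and then Theorem 2. See Appendix D. □

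## IV. Conclusion

The optimal NC block size can increase as a hard deadline approaches, and the increase can be arbitrarily large. The monotonicity theorem of [1] therefore needs additional hypotheses. The greedy upper bound, the quadratic evaluation count and the retransmission threshold hold without it. We leave open whether monotonicity holds for a small number $N\ge2$ of receivers, and how much throughput a monotone policy can lose.

## Appendix

### A. Proof of Proposition 1

We use the standard hazard rate calculation for $B\sim\mathrm{Bin}(t,1-\epsilon)$. Write $x^+=\max(x,0)$. For $1\le K<t$, put

$$
S=\frac{\Pr(B>K)}{\Pr(B=K)}
=\sum_{i\ge1}\prod_{l=1}^{i}\left(\frac{(t-K-l+1)^+}{K+l}\cdot\frac{1-\epsilon}{\epsilon}\right).
$$

By (1),

$$
r_t(K)=\Big(1+\frac1K\Big)\Big(\frac{S}{1+S}\Big)^N. \tag{4}
$$

Every factor in $S$ is nonincreasing in $K$ and $\epsilon$, and nondecreasing in $t$. The term $i=1$ is strictly monotone in all three. Since $0<S/(1+S)<1$, the claims about $r_t(K)$ follow.

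Set $r_t(t)=0$. Then $R_t$ is unimodal, and $\hat K_t$ is the first $K$ with $r_t(K)\le1$. For $K<\hat K_t$ we have $r_{t+1}(K)>r_t(K)>1$, so $\hat K_{t+1}\ge\hat K_t$. ∎

### B. Proof of Theorem 1

*1) Parameters.* Fix integers $n\ge2$ and $d\ge1$, and let $m=n(n+1)$. Define the nondecreasing function

$$
w(s)=(s-n)\binom{s}{n+1}\quad(s>n),\qquad w(s)=0\quad(s\le n).
$$

Suppose that a real number $a>0$ satisfies

$$
a^{n+1}<\frac{(m+n+1)!}{(m+1)!},\qquad \frac{a^m}{m!}>w(2n+d+1). \tag{5}
$$

Choose an integer $b>a$ with

$$
b^{n+1}>\frac{(m+2n+1)!}{(m+n+1)!}. \tag{6}
$$

For an integer $z$, set

$$
N=z^{2m+1},\qquad \epsilon=z^{-2n-2},\qquad T=bz^{2n},\qquad \delta=z^{-2n-1}.
$$

Then $N\epsilon^n=z$ and $N\epsilon^{n+1}=z\epsilon=\delta$. We prove that, for large $z$, there is a $t<T$ with $K_{t+1}^*\le K_t^*-d$.

This gives part 1 with $n=4$, $d=1$, $a=12$ and $b=15$. Indeed $m=20$, and (5) and (6) follow from

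$$
12^5=248832<303600=22\cdot23\cdot24\cdot25,
$$
$$
12^{20}/20!>1575>1512=w(10),
$$
$$
15^5=759375>570024=26\cdot27\cdot28\cdot29.
$$

For part 2, take $d=n$ large and $a=m^{n/(n+1)}$. The first inequality in (5) holds because $a^{n+1}=m^n$. Since $m!\le m^{m+1}e^{1-m}$, we have $a^m/m!\ge e^{m-1}/m^{n+1}$. For large $n$ this exceeds $(2n+1)2^{3n+1}\ge w(3n+1)$, which gives the second inequality.

From now on $n,d,a,b$ are fixed and $z\to\infty$. Write $t=yz^{2n}$, so that $t\epsilon=yz^{-2}$. The indices $i,j,s$ are bounded independently of $z$. All estimates are uniform over the stated ranges of $t\le T$.

*2) Overhead probabilities.* The event $Y_K\ge i$ occurs exactly when some receiver loses at least $i$ of the first $K+i-1$ packets. Hence, for $i\ge1$,

$$
\pi_i(K)=1-(1-\beta_i(K))^N,\qquad
\beta_i(K)=\Pr\big(\mathrm{Bin}(K+i-1,\epsilon)\ge i\big).
$$

The probability of exactly $i$ erasures and the union bound give

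$$
(1-\epsilon)^{K-1}\binom{K+i-1}{i}\epsilon^i\le\beta_i(K)\le\binom{K+i-1}{i}\epsilon^i. \tag{7}
$$

With $\mu_i(K)=N(K\epsilon)^i/i!$, it follows that

$$
1-e^{-(1-K\epsilon)\mu_i(K)}\le\pi_i(K)\le\mu_i(K+i-1). \tag{8}
$$

Our parameters give

$$
\mu_i(t)=\frac{y^i}{i!}\,z^{2m+1-2i}. \tag{9}
$$

*3) Short horizons.*

**Lemma 1.** *For fixed $s$,*
$$V_s\le(s-n)^++O(e^{-z})\qquad\text{and}\qquad V_s=(s-n)^+-\delta w(s)+o(\delta).$$

*Proof:* Assume $s\ge1$. If some receiver loses the first $n$ packets, then $Y_K\ge n$. So for every $K$,
$$\Pr(Y_K<n)\le(1-\epsilon^n)^N\le e^{-z}.$$
The total reward is at most $(s-n)^+$ when $Y_K\ge n$, and at most $s$ otherwise. This proves the first claim, and also the second for $s\le n$.

For $s>n$, we compare three kinds of actions.

- If $K>s-n$, then $Q_s(K)\le se^{-z}$.
- If $K<s-n$, the first claim gives $Q_s(K)\le K+(s-K-2n)^++O(e^{-z})\le s-n-1+O(e^{-z})$.
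- If $K=s-n$, then $Q_s(K)=(s-n)(1-\pi_{n+1}(K))+O(e^{-z})$. By (7), $\pi_{n+1}(K)\sim\binom{s}{n+1}\delta$.

The last action is best for large $z$, and it has the stated value. ∎

For $j\ge n$, we have $j-(j-Y_K-n)^+=n+\min(Y_K,j-n)$. Substituting Lemma 1 in (3), with $K=t-j$, therefore gives

$$
\ell_t(j)\ge n+\sum_{i=1}^{j-n}\pi_i(K)-O(e^{-z}), \tag{10}
$$

$$
\ell_t(j)=n+\sum_{i=1}^{j-n}\pi_i(K)+K\pi_{j+1}(K)+\delta E[w(j-Y_K)]+o(\delta). \tag{11}
$$

For every $0\le j<t$, equations (3) and (8) and the bounds $0\le V_s\le s^+$ also give

$$
K\pi_{j+1}(K)\le\ell_t(j)\le j+t\mu_{j+1}(t). \tag{12}
$$

*4) The range $y\le a$.*

**Lemma 2.** *Fix $j\ge m+n+1$. For large $z$, margin $j$ is not optimal at any state $t\le az^{2n}$.*

*Proof:* We may assume $K=t-j\ge1$. Write $\mu_i=\mu_i(K)$, $\pi_i=\pi_i(K)$ and $\Lambda=(\ln z)^2$. The sequence $\mu_i$ decreases from $\mu_0=N$, and $\mu_{m+1}=O(1/z)$ by (9). Let $k\le m$ be the last index with $\mu_k\ge\Lambda$. We show that margin $n+k$ is better than $j$.

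By (8), $\pi_i\ge1-e^{-\Lambda/2}$ for $i\le k$. Since $\mu_{k+1}=\mu_kK\epsilon/(k+1)$, we have $\Lambda\epsilon/(m+1)\le\mu_{k+1}<\Lambda$. The concavity of $1-e^{-x/2}$ on $[0,\Lambda]$ then gives

$$
\pi_{k+1}\ge\frac{\mu_{k+1}}{2\Lambda}\ge\frac{\epsilon}{2(m+1)}. \tag{13}
$$

Both $e^{-\Lambda/2}$ and $e^{-z}$ are $o(\epsilon)$, and $k+1\le j-n$. Thus (10) yields

$$
\ell_t(j)\ge n+k+(1-o(1))\pi_{k+1}.
$$

On the other hand, (12) and the identity $t(t\epsilon)^n=y^{n+1}$ yield

$$
\ell_t(n+k)\le n+k+D,\qquad
D=y^{n+1}\frac{(k+1)!}{(n+k+1)!}\Big(\frac tK\Big)^{k+1}\mu_{k+1}.
$$

It remains to bound $D/\pi_{k+1}$ by a constant less than one.

Suppose that $k<m$. Then $\mu_m=z(yK/t)^m/m!<\Lambda$. Since $t/K\le j+1$, we get $y=O((\Lambda/z)^{1/m})$. By (13), $D/\pi_{k+1}=O(y^{n+1}\Lambda)=o(1)$.

Suppose that $k=m$. Then $N(K\epsilon)^m\ge1$, so $K\ge z^{2n-1/m}$ and $t/K\to1$. Since $\mu_{m+1}\to0$, (8) gives $\pi_{m+1}\ge(1-o(1))\mu_{m+1}$. Hence

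$$
\frac{D}{\pi_{m+1}}\le a^{n+1}\frac{(m+1)!}{(m+n+1)!}+o(1).
$$

The constant on the right is less than one by (5). ∎

*5) The range $a\le y\le b$.*

**Lemma 3.** *Fix $j\ge m+n$. Uniformly for $a\le y\le b$,*

$$
\begin{aligned}
\frac{\ell_t(j+1)-\ell_t(j)}{\delta}
={}&z^{2(m+2n-j)}\left[\frac{y^{j+1-n}}{(j+1-n)!}-\frac{y^{j+2}}{(j+1)!}+o(1)\right]\\
&+\left[w(j+1-m)-w(j-m)-\frac{y^m}{m!}+o(1)\right].
\end{aligned} \tag{14}
$$

*Proof:* Let $K=t-O(1)$. By (8) and (9),

$$
1-\pi_i(K)=e^{-\Omega(z)}\quad(i\le m),\qquad \pi_i(K)\sim\mu_i(t)\to0\quad(i>m). \tag{15}
$$

In particular, $\Pr(Y_K=m)\to1$. With $K=t-j$, equation (11) becomes

$$
\ell_t(j)=n+m+\sum_{i=m+1}^{j-n}\pi_i(K)+K\pi_{j+1}(K)+\delta w(j-m)+o(\delta).
$$

Subtracting this from the same formula for $j+1$ gives

$$
\begin{aligned}
\ell_t(j+1)-\ell_t(j)={}&\big[\pi_{j+1-n}(K-1)-K\pi_{j+1}(K)+(K-1)\pi_{j+2}(K-1)\big]\\
&-\sum_{i=m+1}^{j-n}\big(\pi_i(K)-\pi_i(K-1)\big)\\
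&+\delta\big(w(j+1-m)-w(j-m)\big)+o(\delta).
\end{aligned}
$$

By (9) and (15), the bracket divided by $\delta$ is the first line of (14). Its third term is smaller than its second by a factor $O(z^{-2})$.

For the sum, we use the exact identity

$$
\beta_i(K)-\beta_i(K-1)=\epsilon\Pr\big(\mathrm{Bin}(K+i-2,\epsilon)=i-1\big).
$$

When $i>m$, we have $N\beta_i(K)\to0$. The mean value theorem for $1-(1-x)^N$ therefore gives

$$
\pi_i(K)-\pi_i(K-1)\sim N\big(\beta_i(K)-\beta_i(K-1)\big)\sim\epsilon\mu_{i-1}(t).
$$

The right side equals $\delta y^m/m!$ for $i=m+1$, and it is $o(\delta)$ for $i>m+1$. This proves (14) for $j>m+n$. For $j=m+n$ the sum is empty, and the bounded term $y^m/m!$ is absorbed by the error $z^{2n}o(1)$ in the first line. ∎

*6) The skipped margins.* Let $G=\{m+2n+1,\dots,m+2n+d\}$. By (5), the second line of (14) is negative and bounded away from zero whenever $m+n\le j\le m+2n+d$.

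First, no margin $j\in G$ is optimal at any $t\le T$. For $y\le a$, this is Lemma 2. For $a\le y\le b$, the first line of (14) is $O(z^{-2})$, so margin $j+1$ is strictly better than $j$.

Second, no margin $j\le m+2n$ is optimal at $t=T$. There are two cases.

- If $m+n\le j\le m+2n$, then (6) gives $b^{n+1}>(j+1)!/(j+1-n)!$. Both lines of (14) are negative at $y=b$, so margin $j+1$ is strictly better.
- If $j<m+n$, then (9), (12) and (15) give $\ell_T(j)\ge(T-j)\pi_{m+n}(T-j)=\Theta(z)$. They also give $\ell_T(m+n)\le m+n+O(1/z)$, so margin $m+n$ is strictly better.

Only finitely many margins have been compared, so all these statements hold together for large $z$.

Now take any optimal block sizes and put $j_t=t-K_t^*$. We have $j_1=0$, while $j_T$ lies above $G$, and no $j_t$ with $t\le T$ lies in $G$. Hence some $t<T$ satisfies $j_t\le m+2n$ and $j_{t+1}\ge m+2n+d+1$. At this state,

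$$
K_{t+1}^*-K_t^*=1-(j_{t+1}-j_t)\le-d. \qquad ∎
$$

### C. Proof of Theorem 2

Let $L=\hat K_t<K\le t$. By definition, $R_t(K)\le R_t(L)$. On a common erasure sequence $X_K>X_L$, so $V_{t-X_K}\le V_{t-X_L}$.

With positive probability, the first $L$ packets reach every receiver and the next $t-L$ reach none. On this event, $V_{t-X_K}=0<V_{t-L}=V_{t-X_L}$. Therefore $Q_t(K)<Q_t(L)$, and $K$ is not optimal. ∎

### D. Proof of Theorem 4

By (4), $r_t(1)$ decreases continuously and strictly from $2$ to $0$ as $\epsilon$ runs over $(0,1)$. So $r_t(1)=1$ has exactly one solution $\epsilon^*(t,N)$. Since $r_t(1)$ increases with $t$ and decreases with $N$, so does this solution.

If $\epsilon\ge\epsilon^*(t,N)$, then $\hat K_t=1$. Proposition 1 and Theorem 2 give $1\le K_s^*\le\hat K_s\le\hat K_t=1$ for all $1\le s\le t$. ∎
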